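\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Cauchy--Schwarz proof of the martingale inequality\\ of Fan, Grama and Liu}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Freedman's inequality bounds the tails of a supermartingale whose differences
are at most $y$. Fan, Grama and Liu (\emph{Statistics}, 2017) showed that the
same bound holds for unbounded differences once the quadratic characteristic is
replaced by
$\G_k^y=\sum_{i=1}^k\big(\E(\xi_i^2\ind_{\{\xi_i\le y\}}|\F_{i-1})
+\xi_i^2\ind_{\{\xi_i>y\}}\big)$.
We prove their theorem, with the same constants, by one application of the
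Cauchy--Schwarz inequality and one elementary integral. The proof has no
exponential supermartingale, no estimate of the exponential function and no
parameter to optimize. With H\"older's inequality in place of Cauchy--Schwarz,
it also improves their bound for differences with moments of order
$\beta\in(1,2)$.
\end{abstract}

\noindent\textbf{Keywords:} Freedman's inequality; inequality of Dzhaparidze and
van Zanten; supermartingales; tail probabilities; entropy

\smallskip
\noindent\textbf{AMS Subject Classification:} 60G42; 60E15

\section{Introduction}

Two classical bounds for the probability that a sum of independent centered
random variables reaches $x$ are those of Bennett \cite{B62} and Bernstein. If
the summands are at most $y$ and the sum has variance $v^2$, they read
\[
B_1(x,y,v)=\Big(\frac{v^2}{xy+v^2}\Big)^{\frac xy+\frac{v^2}{y^2}}e^{\frac xy}
\qquad\text{and}\qquad
B_2(x,y,v)=\exp\Big\{-\frac{x^2}{2(v^2+xy/3)}\Big\}.
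\]
At $y=0$, the first is defined as its limit $\exp\{-x^2/(2v^2)\}$.

Let now $S_k=\sum_{i=1}^k\xi_i$ be a supermartingale, and put
$\langle S\rangle_k=\sum_{i=1}^k\E(\xi_i^2|\F_{i-1})$. Freedman \cite{F75}
proved that, if all $\xi_i\le y$, then $B_1(x,y,v)$ bounds the probability that
$S_k\ge x$ and $\langle S\rangle_k\le v^2$ for some $k$. For martingales,
Dzhaparidze and van Zanten \cite{DZ01} removed the boundedness assumption at the
price of adding $\sum_{i=1}^k\xi_i^2\ind_{\{|\xi_i|>y\}}$ to
$\langle S\rangle_k$. Fan, Grama and Liu \cite{FGL} introduced the smaller
process
\begin{equation}\label{G}
\G_k^y=\sum_{i=1}^k\Big(\E(\xi_i^2\ind_{\{\xi_i\le y\}}|\F_{i-1})
+\xi_i^2\ind_{\{\xi_i>y\}}\Big).
\end{equation}
Their main result (Theorem 2.1 of \cite{FGL}) is that, for $x,y\ge0$ and $v>0$,
\begin{equation}\label{fgl}
\Prob\big(S_k\ge x\text{ and }\G_k^y\le v^2\text{ for some }k\in[1,n]\big)
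\le B_1(x,y,v)\le B_2(x,y,v).
\end{equation}
It contains the two preceding inequalities and, for $y=0$, an inequality of
Delyon \cite{D09}.

The shortest earlier proof of (\ref{fgl}) that we know shows that
\[
\exp\big\{\lambda S_k-\psi(\lambda)\G_k^y\big\},
\qquad \psi(\lambda)=(e^{\lambda y}-1-\lambda y)/y^2,
\]
is a supermartingale (see \cite{FGL} and \cite[Lemma 4.1]{Z20}), and then applies
Ville's maximal inequality, as in Howard, Ramdas, McAuliffe and Sekhon
\cite{HRMS}. This dispenses with the change of measure in the arXiv version of
\cite{FGL}, but not with the estimates. One needs the monotonicity of
$(e^t-1-t)/t^2$ for the small jumps, $e^{t-t^2/2}\le1+t$ for the large ones,
$\lambda^2/2\le\psi(\lambda)$ to join the two cases, and $1+t\le e^t$ to
compensate. Then $\lambda$ must be optimized.

The proof given here needs none of these steps. Let $A$ be the event in
(\ref{fgl}), and let $d_i$ be the increments of the martingale $\Prob(A|\F_i)$.
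Since $S$ is large on $A$, the $\xi_i$ must be correlated with the $d_i$. Since
$\G^y$ is small on $A$, the Cauchy--Schwarz inequality then forces the $d_i$ to
be large. But a weighted sum of the $d_i^2$ telescopes, in expectation, to
$\Prob(A)\log(1/\Prob(A))$, and this gives exactly Bennett's bound. In place of
the four estimates above we use only
\begin{equation}\label{lin}
st-t\,\ind_{\{t>y\}}\le sy\qquad(t\in\mathbf R,\ y\ge0,\ 0<s<1),
\end{equation}
which holds because the left side equals $st$ for $t\le y$ and is negative for
$t>y$.

The general tools are known. Bounding $\Prob(A)$ through the relative entropy of
$\Prob(\cdot|A)$, a method dual to Chernoff's, goes back to Csisz\'ar \cite{C84}
and Marton \cite{M86}. One-sided forms of Pinsker's inequality are combined with
Cauchy--Schwarz by Samson \cite{S00}. The works closest to our argument are those
of Neyman \cite{N13}, who bounds the variation of a martingale of probabilities
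by telescoping its entropy, and of Nishiyama and Sason
\cite[Theorems 1 and 2]{NS20}, who write relative entropy as an integral of
$\chi^2$-divergences along mixtures and bound the integrand by means and
variances. The passage from $B_1$ to $B_2$ by Jensen's inequality is also
standard; see Pollard \cite{P02}. Balsubramani \cite{B26} recently derived
martingale tail bounds from an entropy identity, which he applies to an
exponential process. Our contribution is the observation that, on the event $A$,
the process $\G^y$ supplies just the weight that Cauchy--Schwarz requires. No
result of these papers is assumed below.

Section \ref{main} states (\ref{fgl}) and a companion inequality for moments of
order $\beta<2$. Sections \ref{proof1} and \ref{proof2} contain their proofs.

\section{Main results}\label{main}

Throughout, $\{\emptyset,\Omega\}=\F_0\subseteq\dots\subseteq\F_n$ is a
filtration on a probability space $(\Omega,\F,\Prob)$. For $i=1,\dots,n$, the
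real random variable $\xi_i$ is integrable, $\F_i$-measurable and satisfies
$\E(\xi_i|\F_{i-1})\le0$. We write $S_k=\sum_{i=1}^k\xi_i$. Conditional
expectations of nonnegative variables are allowed to be infinite.

The first theorem is the inequality of Fan, Grama and Liu, with Bennett's bound
written in the form that the proof produces.

\begin{theorem}\label{th1}
Let $\G_k^y$ be given by (\ref{G}). For all $x,y\ge0$ and $v>0$,
\begin{align}
\Prob\big(S_k\ge x\text{ and }\G_k^y\le v^2\text{ for some }k\in[1,n]\big)
&\le\exp\Big\{-\int_0^1\frac{(1-s)\,x^2}{v^2+sxy}\,ds\Big\}\label{bound}\\
&=B_1(x,y,v)\le B_2(x,y,v).\label{forms}
\end{align}
\end{theorem}

The bound (\ref{bound}) needs no convention at $y=0$. The hypothesis
$\E\xi_i^2<\infty$ made in \cite{FGL} is not used.

The same argument applies to moments of lower order. As usual, $t^+$ and $t^-$
stand for $\max\{t,0\}$ and $\max\{-t,0\}$.

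\begin{theorem}\label{th2}
Let $\beta\in(1,2)$ and
$\G_k^0(\beta)=\sum_{i=1}^k\big(\E((\xi_i^-)^\beta|\F_{i-1})+(\xi_i^+)^\beta\big)$.
For all $x,v>0$,
\begin{equation}\label{beta}
\Prob\big(S_k\ge x\text{ and }\G_k^0(\beta)\le v^\beta\text{ for some }k\in[1,n]\big)
\le\exp\Big\{-\frac12\Big(\frac xv\Big)^{\frac{\beta}{\beta-1}}\Big\}.
\end{equation}
\end{theorem}

Theorem 2.2 of \cite{FGL} gives (\ref{beta}) with
$C(\beta)=\beta^{1/(1-\beta)}(1-\beta^{-1})$ in place of $1/2$. That constant is
smaller than $1/2$ and tends to $0$ as $\beta\downarrow1$. Theorem \ref{th2}
shows that this degeneration can be avoided.

\section{Proof of Theorem \ref{th1}}\label{proof1}

For $a>0$ and $d\ge-a$ we have, with $0\log0=0$,
\begin{equation}\label{int}
\int_0^1\frac{(1-s)\,d^2}{a+sd}\,ds
=\int_0^1\Big(\frac{(a+d)\,d}{a+sd}-d\Big)ds
=(a+d)\log\frac{a+d}{a}-d.
\end{equation}
Given an event $A\in\F_n$ of probability $p>0$, put
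\[
p_i=\Prob(A|\F_i),\qquad d_i=p_i-p_{i-1},\qquad
J(s)=\sum_{i=1}^n\E\,\frac{d_i^2}{p_{i-1}+sd_i}\quad(0<s<1).
\]
On $\{p_{i-1}=0\}$ we have $p_i=d_i=0$ almost surely, and the terms of index $i$
are read as $0$ there.

\begin{lemma}\label{lem}
We have $\displaystyle\int_0^1(1-s)J(s)\,ds=p\log\frac1p$.
\end{lemma}

\begin{proof}
Conditioning on $\F_{i-1}$ gives $\E d_i=0$ and
$\E(p_i\log p_{i-1})=\E(p_{i-1}\log p_{i-1})$, which is finite. By Tonelli's
theorem and (\ref{int}), the integral therefore equals
\[
\sum_{i=1}^n\big(\E(p_i\log p_i)-\E(p_{i-1}\log p_{i-1})\big).
\]
This sum telescopes to $-p\log p$, because $p_0=p$ and $p_n=\ind_A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $A$ be the event in (\ref{bound}). In proving (\ref{bound}) we may suppose
that $p>0$ and $x>0$. Let $T$ be the first $k$ such that $S_k\ge x$ and
$\G_k^y\le v^2$, with $T=n$ if there is none. As $\{i\le T\}\in\F_{i-1}$,
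replacing $\xi_i$ by $\xi_i\ind_{\{i\le T\}}$ preserves the hypotheses and turns
$S_n,\G_n^y$ into $S_T,\G_T^y$. So we may also suppose that $S_n\ge x$ and
$\G_n^y\le v^2$ on $A$.

Integrate these two inequalities over $A$, conditioning term by term. Since
$\E(\xi_ip_{i-1})\le0$,
\begin{align}
px&\le\sum_{i=1}^n\E(\xi_ip_i)\le\sum_{i=1}^n\E\big[(\xi_id_i)^+\big]=:D<\infty,
\label{first}\\
pv^2&\ge\sum_{i=1}^n\E W_i,\qquad\text{where }
W_i=\xi_i^2\big(p_{i-1}\ind_{\{\xi_i\le y\}}+p_i\ind_{\{\xi_i>y\}}\big).
\label{second}
\end{align}
Fix $s\in(0,1)$. On the set $\{\xi_id_i>0\}$, inequality (\ref{lin}) gives
\[
\xi_i^2(p_{i-1}+sd_i)
=W_i+\xi_id_i\big(s\xi_i-\xi_i\ind_{\{\xi_i>y\}}\big)
\le W_i+sy\,\xi_id_i .
\]
Hence, by the Cauchy--Schwarz inequality for $\sum_i\E$ and by (\ref{second}),
\[
D^2\le J(s)\sum_{i=1}^n\E\big[\xi_i^2(p_{i-1}+sd_i)\ind_{\{\xi_id_i>0\}}\big]
\le J(s)\,(pv^2+syD).
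\]
Since $D\ge px>0$, it follows that
\[
J(s)\ge\frac{1}{pv^2/D^2+sy/D}\ge\frac{p\,x^2}{v^2+sxy}.
\]
Multiply by $(1-s)/p$ and integrate over $(0,1)$. By Lemma \ref{lem},
\[
\log\frac1p\ge\int_0^1\frac{(1-s)\,x^2}{v^2+sxy}\,ds,
\]
which is (\ref{bound}).

It remains to check (\ref{forms}). The last integral equals $-\log B_1(x,y,v)$:
this is immediate for $y=0$, and for $y>0$ it is (\ref{int}) with $a=v^2$ and
$d=xy$, divided by $y^2$. Finally, the probability density $2(1-s)$ on $(0,1)$
has mean $1/3$, so by Jensen's inequality the integral is at least
$x^2/\big(2(v^2+xy/3)\big)$.
\end{proof}

\section{Proof of Theorem \ref{th2}}\label{proof2}

Let $A$ be the event in (\ref{beta}), suppose that $p=\Prob(A)>0$, and keep the
notation of Section \ref{proof1}. Put $q=\beta/(\beta-1)>2$ and
$m_i=\max\{p_{i-1},p_i\}$.

\begin{proof}[Proof of Theorem \ref{th2}]
After stopping as before, we have $S_n\ge x$ and $\G_n^0(\beta)\le v^\beta$ on
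$A$. Thus (\ref{first}) holds, and
\[
pv^\beta\ge\sum_{i=1}^n\E\big[(\xi_i^-)^\beta p_{i-1}+(\xi_i^+)^\beta p_i\big]
\ge\sum_{i=1}^n\E\big[|\xi_i|^\beta m_i\ind_{\{\xi_id_i>0\}}\big].
\]
Indeed, on $\{\xi_id_i>0\}$ we have $m_i=p_i$ if $\xi_i>0$, and $m_i=p_{i-1}$ if
$\xi_i<0$. Fix $s\in(0,1)$. Both $|d_i|$ and $p_{i-1}+sd_i$ are at most $m_i$, so
$|d_i|^q/m_i^{q-1}\le d_i^2/(p_{i-1}+sd_i)$. By H\"older's inequality,
\[
px\le D\le(pv^\beta)^{1/\beta}
\Big(\sum_{i=1}^n\E\,\frac{|d_i|^q}{m_i^{q-1}}\Big)^{1/q}
\le p^{1/\beta}\,v\,J(s)^{1/q}.
\]
Therefore $J(s)\ge p\,(x/v)^q$, and Lemma \ref{lem} gives
$\log(1/p)\ge\frac12(x/v)^q$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{B26} A. Balsubramani, Information on trajectories: martingales and
random times, arXiv:2608.20337 (2026).

\bibitem{B62} G. Bennett, Probability inequalities for the sum of independent
random variables, \emph{J. Amer. Statist. Assoc.} 57 (1962), 33--45.

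\bibitem{C84} I. Csisz\'ar, Sanov property, generalized $I$-projection and a
conditional limit theorem, \emph{Ann. Probab.} 12 (1984), 768--793.

\bibitem{D09} B. Delyon, Exponential inequalities for sums of weakly dependent
variables, \emph{Electron. J. Probab.} 14 (2009), 752--779.

\bibitem{DZ01} K. Dzhaparidze and J. H. van Zanten, On Bernstein-type
inequalities for martingales, \emph{Stochastic Process. Appl.} 93 (2001),
109--117.

\bibitem{FGL} X. Fan, I. Grama and Q. Liu, Martingale inequalities of type
Dzhaparidze and van Zanten, \emph{Statistics} 51 (2017), 1200--1213. Results are
quoted from arXiv:1404.4776.

\bibitem{F75} D. A. Freedman, On tail probabilities for martingales,
\emph{Ann. Probab.} 3 (1975), 100--118.

\bibitem{HRMS} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon, Time-uniform
Chernoff bounds via nonnegative supermartingales, \emph{Probab. Surv.} 17 (2020),
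257--317.

\bibitem{M86} K. Marton, A simple proof of the blowing-up lemma,
\emph{IEEE Trans. Inform. Theory} 32 (1986), 445--446.

\bibitem{N13} A. Neyman, The maximal variation of martingales of probabilities
and repeated games with incomplete information, \emph{J. Theoret. Probab.} 26
(2013), 557--567; arXiv:1208.3164.

\bibitem{NS20} T. Nishiyama and I. Sason, On relations between the relative
entropy and $\chi^2$-divergence, generalizations and applications,
\emph{Entropy} 22 (2020), paper 563.

\bibitem{P02} D. Pollard, \emph{A User's Guide to Measure Theoretic Probability},
Cambridge University Press, 2002.

\bibitem{S00} P.-M. Samson, Concentration of measure inequalities for Markov
chains and $\Phi$-mixing processes, \emph{Ann. Probab.} 28 (2000), 416--461.

\bibitem{Z20} W. Zhang, Dzhaparidze--van Zanten type inequalities for
self-normalized martingales, arXiv:2005.04575 (2020).

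\end{thebibliography}

\end{document}
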